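# A QP-FREE METHOD WITH IMPROVED WORST-CASE COMPLEXITY FOR NONCONVEX INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A QP-free interior method is presented for minimizing a nonconvex function under nonconvex inequality constraints. Each iteration uses exact second derivatives and solves at most three linear systems. We assume bounded and Lipschitz continuous Hessians, a strictly feasible initial point, and a barrier function that is bounded below. Without any constraint qualification, an $\varepsilon$-approximate Fritz John point is found after $O(\varepsilon^{-5/3})$ linear systems. This improves the bound $O(\varepsilon^{-7/4})$ of Hinder and Ye. Under a condition implied by uniform linear independence, the same algorithm needs only $O(\varepsilon^{-3/2})$ iterations, the order that is optimal already without constraints. If the Hessian bounds are global and known, a variant needs $O(\varepsilon^{-3/2})$ evaluations and $O(\varepsilon^{-5/3})$ linear systems with no constraint qualification. Finally, an example shows that methods which decrease the barrier function monotonically along straight segments can need order $\varepsilon^{-5/3}$ steps, even for one regular constraint.

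2020 *Mathematics Subject Classification:* 90C30; 90C51; 90C60; 65K05

*Keywords:* inequality constrained optimization, QP-free method, worst-case complexity, Maratos effect, second-order correction

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1.1}$$

where $f,g_i\colon R^n\to R$ are of class $C^2$. No convexity is assumed.

QP-free methods replace the quadratic subproblem of SQP by a few linear systems. They go back to Panier, Tits and Herskovits [12] and were developed further by Qi and Qi [13], Bakhtiari and Tits [1] and many others. The filter method of Su and Ren [16], which is our starting point, solves up to three systems per iteration. The first yields a basic direction and a multiplier, the second bends the direction, and the third is a correction against the Maratos effect. The convergence statements in these papers are asymptotic. Since the purpose of avoiding subproblems is to save work, we ask how many linear systems are needed in total to reach accuracy $\varepsilon$.

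Without constraints, and with a Lipschitz continuous Hessian, $O(\varepsilon^{-3/2})$ second-order iterations suffice [10, 14], and this order is optimal [3]. Interior methods reach the same exponent for scaled optimality measures when the constraints are linear [4, 11]. For equality constraints it is reached by the sequential cubic programming method of Dimou and O'Neill; see the account in [15]. For nonlinear inequalities, bounds of this type are available if one may solve nonconvex constrained subproblems whose cost is not counted [7, 9].

For nonconvex inequalities and tractable iterations, the best bound that we know of is due to Hinder and Ye [6]. Their barrier method finds an $\varepsilon$-approximate Fritz John point after $O(\varepsilon^{-7/4})$ trust-region subproblems. For convex problems and a fixed barrier parameter, Hamad and Hinder [5] obtain the exponent $5/3$.

We show that an iteration with three linear systems improves on this. Let $\varepsilon$ be the tolerance for the gradient of the Lagrangian and $\mu$ the tolerance for complementarity. Suppose that the Hessians are bounded and Lipschitz continuous, the initial point is strictly feasible, and the barrier function is bounded below. Our results are the following.

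(1) Without a constraint qualification, $O(\varepsilon^{-3/2}+\varepsilon^{-4/3}\mu^{-1/3}+\mu^{-1})$ linear systems suffice (Theorem 1). This is $O(\varepsilon^{-5/3})$ for $\mu=\varepsilon$, and $O(\varepsilon^{-3/2})$ for $\mu\ge\sqrt\varepsilon$.

(2) Under a condition weaker than uniform linear independence, the middle term disappears (Theorem 2). The optimal order $\varepsilon^{-3/2}$ then holds for all $\mu\ge\varepsilon^{3/2}$. The algorithm is the same and uses no problem constants.

(3) If the Hessian bounds are global and known, a variant for $\mu=\varepsilon$ attains the optimal number $O(\varepsilon^{-3/2})$ of evaluations without a constraint qualification, and still solves $O(\varepsilon^{-5/3})$ systems (Theorem 3).

(4) The middle term in (1) is the cost of the Maratos effect. For small $\varepsilon$ and $\mu\ge2^{21}\varepsilon^2$, it cannot be avoided by any polygonal path along which the barrier function is nonincreasing (Proposition 1).

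Infeasible initial points are treated in Corollary 2. We do not know whether the number of linear systems in (1) can be reduced by other methods. Unlike [16], we accept steps by a barrier function and not by a filter.

Several ingredients are known. The optimality measure is taken from [6]. Trust regions that scale the slack variables appear in [2], and the alternative between a regularized Newton step and a negative curvature step appears in [14]. Second-order corrections come from [8, 12], and the upper models used for (3) come from [9, 10]. The improvement has two sources. First, we regularize in a norm that contains the relative change of the slacks, so that a short Newton step certifies stationarity even if the Hessian of the Lagrangian is indefinite. Second, we evaluate that Hessian at the multiplier given by the first system, so that the correction does not spoil the predicted decrease.

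Section 2 states the algorithms, Section 3 proves the bounds, and Section 4 contains the example.

## 2. The algorithm

Let $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$, and let $\|\cdot\|$ be the Euclidean or spectral norm. For a positive definite matrix $Q$, put $\|v\|_Q^2=v^TQv$.

**Definition 1.** A pair $(x,\lambda)$ is *$(\varepsilon,\mu)$-stationary* if

$$g_i(x)<0,\quad 0<-\lambda_ig_i(x)\le2\mu\quad(i\in I),\qquad\|\nabla_xL(x,\lambda)\|\le\varepsilon\sqrt{1+\|\lambda\|_1}.$$

Dividing $(1,\lambda)$ by $1+\|\lambda\|_1$ gives Fritz John multipliers with residuals at most $\varepsilon$ and $2\mu$. When $\lambda$ is bounded, the pair is an approximate KKT pair in the usual unscaled sense.

Fix $\varepsilon,\mu\in(0,1]$. Define

$$\psi(x)=f(x)-\mu\sum_{i\in I}\log(-g_i(x))$$

at strictly feasible points, and $\psi=+\infty$ elsewhere. At a strictly feasible point $x$ we write

$$s_i=-g_i(x),\qquad y_i=\mu/s_i,\qquad Y=1+\|y\|_1,$$
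$$S=\operatorname{diag}(s_i),\qquad A=(\nabla g_1(x),\dots,\nabla g_m(x)),\qquad B=S^{-1}A^T.$$

Thus $\nabla\psi=\nabla f+Ay$. With $v\in R^n$ we associate the multiplier $\lambda[v]$ given by $\lambda[v]_i=y_i(1+(Bv)_i)$. It satisfies

$$\nabla_xL(x,\lambda[v])=\nabla\psi+\mu B^TBv,\qquad s_i\lambda[v]_i=\mu(1+(Bv)_i).\tag{2.1}$$

In particular, the equation $(H+\mu B^TB)d=-\nabla\psi$, together with $\lambda=\lambda[d]$, is the usual QP-free system

$$\begin{pmatrix}H&A\\ \operatorname{diag}(y_i)A^T&\operatorname{diag}(g_i(x))\end{pmatrix}\begin{pmatrix}d\\ \lambda\end{pmatrix}=-\begin{pmatrix}\nabla f\\ \mu\mathbf 1\end{pmatrix}.$$

The algorithm maintains a target decrease $\theta>0$ and uses

$$\sigma=\frac{\varepsilon^2Y}{16\theta},\qquad P=YI_n+\mu B^TB,\qquad M=\sigma I_n+\mu B^TB.$$

Both matrices are positive definite, whatever the rank of $A$. All these quantities are recomputed in each iteration, and we omit the iteration index.

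**Algorithm 1.**

Step 1. *Choose a strictly feasible $x^0$. Set $x=x^0$ and $\theta=\theta_{\max}:=\mu/400$.*

Step 2. *Solve $Pd^0=-\nabla\psi$. If $\|d^0\|_P^2\le\theta$, go to Step 3. Otherwise let $d=\sqrt\theta\,d^0/\|d^0\|_P$ and find the first $t\in\{1,\frac12,\frac14,\dots\}$ with $\psi(x+td)\le\psi(x)-t\theta/2$. Replace $x$ by $x+td$ and begin a new iteration at Step 2.*

Step 3. *Put $W=\nabla^2_{xx}L(x,\lambda[d^0])$ and $K=W+2M$, and attempt a Cholesky factorization of $K$.*

- *If $K$ is positive definite, solve $Kv=-\nabla\psi$.*
- *Otherwise take $v\ne0$ with $v^TKv\le0$ and $\nabla\psi^Tv\le0$.*

*If $K$ is positive definite and $\|v\|_M^2\le\theta$, set $d=v$ and call the step short. In all other cases set $d=\sqrt\theta\,v/\|v\|_M$ and call it long.*

Step 4. *Put $q_i=d^T\nabla^2g_i(x)d/(2s_i)$ and solve $Pe=-\mu B^Tq$. The trial points are $x+d$ and $x+d+e$. A trial point $\hat x$ is acceptable if*
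$$\psi(\hat x)\le\psi(x)-\tfrac14\|d\|_M^2.$$

Step 5. *If the step is short and $(\hat x,\lambda[2d])$ is $(\varepsilon,\mu)$-stationary for an acceptable $\hat x$, return this pair and stop.*

Step 6. *If the step is long and some $\hat x$ is acceptable, replace $x$ by $\hat x$ and $\theta$ by $\min\{2\theta,\theta_{\max}\}$. Otherwise keep $x$ and halve $\theta$. Go to Step 2.*

**Remark 1.** A breakdown of the factorization supplies the vector $v$. Indeed, let $\begin{pmatrix}K_1&b\\ b^T&c\end{pmatrix}$ be the first leading block of $K$ that is not positive definite. Then $v=\pm(-K_1^{-1}b,1,0)$ satisfies $v^TKv=c-b^TK_1^{-1}b\le0$. Hence an iteration solves at most three linear systems, two of them with the same matrix.

If evaluations are expensive and a Lipschitz constant $\Lambda$ of all the Hessians is known, Algorithm 1 can be run on models.

**Algorithm 2.**

Step 1. *Choose a strictly feasible $x^0$. Set $\mu=\varepsilon$ and $j=0$.*

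Step 2. *For $\phi=f,g_1,\dots,g_m$ form*
$$\widehat\phi(x^j+p)=\phi(x^j)+\nabla\phi(x^j)^Tp+\tfrac12p^T\nabla^2\phi(x^j)p+\tfrac\Lambda3\|p\|^3.$$

Step 3. *Apply Algorithm 1 to $\widehat f,\widehat g_1,\dots,\widehat g_m$, starting from $x^j$. Interrupt it if an iterate is at distance at least $1$ from $x^j$. Let $x^{j+1}$ be that iterate or the returned point.*

Step 4. *If a pair was returned and it is $(2\varepsilon,2\varepsilon)$-stationary for (1.1), stop. Otherwise increase $j$ and go to Step 2.*

## 3. Global convergence and complexity

The iterates lie in $\Omega=\{x\mid\psi(x)\le\psi(x^0)\}$. The first two assumptions below are in force for all lemmas and theorems. The third is used only where it is named.

**Assumption 1.** There is $\Lambda\ge1$ such that, on every closed unit ball centered in $\Omega$, the Hessians of $f,g_1,\dots,g_m$ have norm at most $\Lambda$ and are $\Lambda$-Lipschitz continuous.

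**Assumption 2.** $D=\psi(x^0)-\inf\psi$ is finite.

**Assumption 3.** With $\Lambda$ enlarged if necessary, for all $x\in\Omega$ and $\eta\in R^m$,
$$\Big\|\sum_{i\in I}\eta_i\nabla^2g_i(x)\Big\|\le\Lambda\big(\|A\eta\|^2+\|S\eta\|^2\big)^{1/2}.$$

Assumption 3 holds for arbitrary affine constraints. It also holds on a compact feasible set on which the active gradients are linearly independent; see Corollary 1.

For a displacement $p$, let $u(p)_i=(g_i(x+p)-g_i(x))/s_i$. We shall often use that

$$|w_i|\le c/s_i\ \text{ for all }i\quad\Longrightarrow\quad\|w\|\le cY/\mu.\tag{3.1}$$

We also write $\beta=\sqrt{\theta/\mu}$, so that $\beta\le1/20$ and $\mu\beta^2=\theta$.

**Lemma 1.** *If $u=u(p)$ satisfies $\|u\|\le1/4$, then $x+p$ is strictly feasible and, for every $v\in R^n$,*
$$\psi(x+p)-\psi(x)\le L(x+p,\lambda[v])-L(x,\lambda[v])-\mu(Bv)^Tu+\tfrac23\mu\|u\|^2.$$

*Proof.* The slacks at $x+p$ are $s_i(1-u_i)>0$. Since $-\log(1-a)\le a+\frac23a^2$ for $|a|\le\frac14$, the left-hand side is at most
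$$f(x+p)-f(x)+\mu\sum_iu_i+\tfrac23\mu\|u\|^2.$$
By (2.1), the difference of the two Lagrangian values equals $f(x+p)-f(x)+\mu\sum_iu_i+\mu(Bv)^Tu$. □

**Lemma 2.** *The line search in Step 2 ends with $t\ge1/(6\Lambda)$. Hence it decreases $\psi$ by at least $\theta/(12\Lambda)$.*

*Proof.* In that step $\nabla\psi^Td=-\sqrt\theta\|d^0\|_P<-\theta$, $Y\|d\|^2\le\theta$ and $\|Bd\|\le\beta$. Let $t\le1/(3\Lambda)$. Taylor's formula and (3.1) give
$$\|u(td)\|\le t\beta+\tfrac12\Lambda t^2\beta^2\le1.01\,t\beta.$$
The Hessian of $L(\cdot,y)$ has norm at most $\Lambda Y$. Lemma 1 with $v=0$ therefore yields
$$\psi(x+td)-\psi(x)\le-t\theta+\tfrac12\Lambda t^2\theta+t^2\theta\le-t\theta/2.$$
So every $t\le1/(3\Lambda)$ passes the test. □

Put

$$\delta_1=\min\{\mu,\ \varepsilon^{3/2},\ \varepsilon^{4/3}\mu^{1/3}\},\qquad\delta_2=\min\{\mu,\ \varepsilon^{3/2}\}.$$

In Lemmas 3–5 we consider an iteration that reaches Step 3 and falls under one of two cases.

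*Case I:* $\theta\le\delta_1/(800\Lambda)$. We put $\bar e=0$.

*Case II:* Assumption 3 holds and $\theta\le\delta_2/(800\Lambda)$. We put $\bar e=e$.

In both cases let $p=d+\bar e$ and $u=u(p)$, so that $x+p$ is a trial point. Define

$$\alpha=\frac1{100},\qquad r=\frac{4\theta}{\varepsilon\sqrt Y},\qquad\tau=\frac{\|d\|_M}{\sqrt\theta}\in[0,1].$$

Then $\sigma r^2=\theta$ and $\sigma r=\varepsilon\sqrt Y/4$. From $\|d\|_M^2=\tau^2\theta$ and $\|d^0\|_P^2\le\theta$ we get

$$\|d\|\le\tau r,\qquad\|Bd\|\le\tau\beta,\qquad Y\|d^0\|\le\sqrt{Y\theta},\qquad\|Bd^0\|\le\beta.\tag{3.2}$$

Let $\rho=\sqrt Y\,r=4\theta/\varepsilon$. The bound $\theta\le\varepsilon^{3/2}/(800\Lambda)$ is equivalent to $\Lambda^2\rho^3\le\alpha^2\theta$. Dividing by $\rho$ gives $\Lambda\rho\le\alpha$. Multiplying instead by $\rho\le1$ gives $\Lambda\rho^2\le\alpha\sqrt\theta$. As $Y\ge1$, in both cases

$$\Lambda^2Yr^3\le\alpha^2\theta,\qquad\Lambda r\le\alpha,\qquad\Lambda\sqrt Y\,r^2\le\alpha\sqrt\theta.\tag{3.3}$$

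In Case I we also have $\theta^{3/2}\le\varepsilon^2\sqrt\mu/(1600\Lambda)$, that is,

$$\Lambda Yr^2\le\alpha\sqrt{\theta\mu}=\alpha\beta\mu.\tag{3.4}$$

**Lemma 3.** *We have*
$$\|\bar e\|\le\tfrac12\Lambda\tau^2r^2,\qquad\|p\|\le1.005\,\tau r\le1,\qquad\|u-Bd\|\le\alpha\beta\tau^2.$$
*Moreover, let $\phi$ have a Hessian that is bounded by $c\Lambda$ and is $c\Lambda$-Lipschitz continuous on the unit ball about $x$. Then*

$$\big|\phi(x+p)-\phi(x)-\nabla\phi(x)^Tp-\tfrac12d^T\nabla^2\phi(x)d\big|\le c\Lambda^2\tau^3r^3.\tag{3.5}$$

*Proof.* The first bound is trivial in Case I. In Case II, put
$$z=Be+q,\qquad\eta=\mu S^{-1}z,\qquad V=Y\|e\|^2+\mu\|z\|^2.$$
The system in Step 4 reads $Ye+\mu B^Tz=0$. Hence $A\eta=-Ye$, $S\eta=\mu z$ and $V=\mu z^Tq$. By Assumption 3 and $\mu\le1\le Y$,
$$V=\tfrac12d^T\Big(\sum_i\eta_i\nabla^2g_i(x)\Big)d\le\tfrac12\Lambda\tau^2r^2\big(Y^2\|e\|^2+\mu^2\|z\|^2\big)^{1/2}\le\tfrac12\Lambda\tau^2r^2\sqrt{YV}.$$
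So $\sqrt V\le\frac12\Lambda\sqrt Y\tau^2r^2$. This proves the bound on $e$. Together with (3.3), it also gives $\|z\|\le\frac12\alpha\beta\tau^2$.

In both cases $\|\bar e\|\le\frac12\alpha\tau r$ by (3.3), and the bound on $p$ follows. The left-hand side of (3.5) is at most
$$c\Lambda\Big(\|\bar e\|\big(\|d\|+\tfrac12\|\bar e\|\big)+\tfrac16\|p\|^3\Big)\le c\,(0.51\Lambda^2+0.17\Lambda)\tau^3r^3,$$
which proves (3.5).

It remains to estimate $u-Bd$. In Case I, Taylor's formula, (3.1) and (3.4) give
$$\|u-Bd\|\le\frac{\Lambda Y\tau^2r^2}{2\mu}\le\tfrac12\alpha\beta\tau^2.$$
In Case II we have $u-Bd-z=u-Bp-q$. We apply (3.5) to each $g_i$ and use (3.1) and (3.3) to obtain
$$\|u-Bd-z\|\le\frac{\Lambda^2Y\tau^3r^3}{\mu}\le\alpha^2\beta^2\tau^3.$$
Adding the bound on $z$ completes the proof. □

**Lemma 4.** *The trial point $x+p$ is acceptable.*

*Proof.* Let $\lambda=\lambda[d^0]$. By (2.1) and Step 2, $\nabla_xL(x,\lambda)=-Yd^0$. By (3.2), $1+\|\lambda\|_1\le2Y$. We apply (3.5) to $L(\cdot,\lambda)$ with $c=2Y$. By (3.2), (3.3) and Lemma 3, $Y\|d^0\|\|\bar e\|\le\frac12\alpha\theta\tau^2$. Therefore
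$$L(x+p,\lambda)-L(x,\lambda)\le-Y(d^0)^Td+\tfrac12d^TWd+\big(\tfrac12\alpha+2\alpha^2\big)\theta\tau^2.$$
Lemma 3 also gives $\|u\|\le(1+\alpha)\beta\tau\le\frac14$ and
$$-\mu(Bd^0)^Tu\le-\mu(Bd^0)^TBd+\alpha\theta\tau^2.$$
Note that $-Y(d^0)^Td-\mu(Bd^0)^TBd=\nabla\psi^Td$ and $\frac32\alpha+2\alpha^2+\frac23(1+\alpha)^2<0.7$. Lemma 1 with $v=d^0$ now yields
$$\psi(x+p)-\psi(x)\le\nabla\psi^Td+\tfrac12d^TWd+0.7\|d\|_M^2=\nabla\psi^Td+\tfrac12d^TKd-0.3\|d\|_M^2.$$

It suffices to show that $\nabla\psi^Td+\frac12d^TKd\le0$. If $K$ is not positive definite, both terms are nonpositive. Otherwise $d=tv$ with $0<t\le1$ and $Kv=-\nabla\psi$, and the sum equals $(-t+t^2/2)v^TKv\le0$. □

**Lemma 5.** *If the step is short, then $(x+p,\lambda[2d])$ is $(\varepsilon,\mu)$-stationary.*

*Proof.* Write $\lambda^+=\lambda[2d]$ and $W^+=\nabla^2_{xx}L(x,\lambda^+)$. Since $\|2Bd\|\le0.1$ and $\|u\|\le0.06$,
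$$-\lambda_i^+g_i(x+p)=\mu(1+2(Bd)_i)(1-u_i)\in(0,2\mu],\qquad0.9Y\le1+\|\lambda^+\|_1\le1.1Y.$$
From $Kd=-\nabla\psi$ and (2.1),

$$\nabla_xL(x,\lambda^+)=-Wd-2\sigma d.\tag{3.6}$$

We claim that $\|W^+-W\|\le7\alpha\sigma$. Put $\eta=\lambda^+-\lambda[d^0]$. Then
$$W^+-W=\sum_i\eta_i\nabla^2g_i(x),\qquad\eta_i=y_i\big(B(2d-d^0)\big)_i,\qquad\|B(2d-d^0)\|\le3\beta.$$
In Case I, (3.4) gives
$$\|W^+-W\|\le\Lambda\|\eta\|_1\le3\Lambda Y\beta\le3\alpha\mu\beta^2/r^2=3\alpha\sigma.$$
In Case II, (3.6) gives $A\eta=-Wd-2\sigma d+Yd^0$. Also $\|W\|\le2\Lambda Y$ and $\|S\eta\|\le3\mu\beta\le3\sqrt{Y\theta}$. By Assumption 3, (3.2), (3.3) and $\sigma=\theta/r^2$,
$$\|W^+-W\|\le\Lambda\big(2\Lambda Yr+2\sigma r+4\sqrt{Y\theta}\big)\le(2\alpha^2+2\alpha+4\alpha)\sigma.$$
The claim follows.

Taylor's formula and (3.6) now give
$$\nabla_xL(x+p,\lambda^+)=-2\sigma d+(W^+-W)d+W^+\bar e+R,\qquad\|R\|\le0.55\Lambda Y\|p\|^2.$$
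Each of the last two terms has norm at most $\Lambda^2Yr^2$, and $\Lambda^2Yr^2\le\alpha^2\sigma r$ by (3.3). Consequently
$$\|\nabla_xL(x+p,\lambda^+)\|\le3\sigma r=\tfrac34\varepsilon\sqrt Y\le\varepsilon\sqrt{1+\|\lambda^+\|_1}.\qquad□$$

**Lemma 6.** *Let $\delta=\delta_1$, or let Assumption 3 hold and $\delta=\delta_2$. If the first $N$ iterations of Algorithm 1 decrease $\psi$ by $D_N$, then*
$$N\le38400\,\Lambda^2D_N/\delta+\log_2(8\Lambda\mu/\delta).$$
*Assumption 1 is needed here only on the unit balls about the points at which these iterations start.*

*Proof.* Put $\theta_*=\delta/(800\Lambda)\le\theta_{\max}$. By Lemmas 4 and 5, an iteration with $\theta\le\theta_*$ does not halve $\theta$. Hence $\theta\ge\theta_*/2$ throughout.

Apart from a possible final iteration that stops, let $N_1$ iterations move $x$ and let $N_2$ halve $\theta$. By Lemma 2 and Step 6, each move decreases $\psi$ by at least $\theta_*/(24\Lambda)$. So $N_1\le24\Lambda D_N/\theta_*$. Moreover $\theta_*/2\le2^{N_1-N_2}\theta_{\max}$, so $N_2\le N_1+\log_2(2\theta_{\max}/\theta_*)$. The result follows from $N\le N_1+N_2+1$. □

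Since $D_N\le D$, Lemma 6 proves the first two theorems.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon,\mu\in(0,1]$. Then Algorithm 1 returns an $(\varepsilon,\mu)$-stationary pair after at most*
$$38400\,\Lambda^2D\,\max\{\varepsilon^{-3/2},\ \varepsilon^{-4/3}\mu^{-1/3},\ \mu^{-1}\}+\log_2(8\Lambda\mu/\delta_1)$$
*iterations. For $\mu=\varepsilon$ it solves $O(\varepsilon^{-5/3})$ linear systems.*

**Theorem 2.** *If Assumption 3 holds as well, the number of iterations is at most*
$$38400\,\Lambda^2D\,\max\{\varepsilon^{-3/2},\ \mu^{-1}\}+\log_2(8\Lambda\mu/\delta_2).$$
*For every $\mu\in[\varepsilon^{3/2},1]$, Algorithm 1 then solves $O(\varepsilon^{-3/2})$ linear systems.*

These bounds depend on $n$ and $m$ only through $\Lambda$ and $D$.

**Theorem 3.** *Let $\mu=\varepsilon\in(0,1]$, let Assumption 2 hold, and let the bounds of Assumption 1 hold on all of $R^n$ with a known $\Lambda$. Then Algorithm 2 returns a $(2\varepsilon,2\varepsilon)$-stationary pair. It evaluates the problem functions and their first two derivatives at no more than*
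$$2+48\sqrt\Lambda\,D\,\varepsilon^{-3/2}$$
*points. It solves at most $C(1+D)\varepsilon^{-5/3}$ linear systems, where $C$ depends only on $\Lambda$.*

*Proof.* For any $p$, put $b=\Lambda\|p\|^3/6$. At $x^j+p$, each model satisfies

$$b\le\widehat\phi-\phi\le3b,\qquad\|\nabla\widehat\phi-\nabla\phi\|\le\tfrac32\Lambda\|p\|^2.\tag{3.7}$$

Thus the barrier function $\widehat\psi$ of the model problem majorizes $\psi$ and agrees with it at $x^j$. For $\|p\|\le2$, the model Hessians are bounded by $5\Lambda$ and are $5\Lambda$-Lipschitz continuous. So Lemma 6 applies to each inner run, and the run is finite.

From now on let $p=x^{j+1}-x^j$, $D_j=\widehat\psi(x^j)-\widehat\psi(x^{j+1})\ge0$ and $\widehat s_i=-\widehat g_i(x^{j+1})$. By (3.7),
$$\psi(x^j)-\psi(x^{j+1})\ge D_j+E_j,\qquad E_j:=b+\varepsilon\sum_i\log(1+b/\widehat s_i).$$
Put $b_*=\varepsilon^{3/2}/(12\sqrt\Lambda)$. We show that $E_j\ge b_*/4$ unless Algorithm 2 stops.

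If the run is interrupted, then $E_j\ge b\ge1/6$. Suppose that it returns a multiplier $\lambda$, and put $Z=1+\|\lambda\|_1$. If $bZ\le b_*$, then (3.7) gives
$$0<-\lambda_ig_i(x^{j+1})\le2\varepsilon+3b_*\le4\varepsilon.$$
Moreover, the gradients of the two Lagrangians differ by at most
$$\tfrac32\Lambda Z\|p\|^2=\tfrac32(\Lambda Z)^{1/3}(6bZ)^{2/3}\le\varepsilon\sqrt Z.$$
Hence Algorithm 2 stops. If $bZ>b_*$, we use $1/\widehat s_i\ge\lambda_i/(2\varepsilon)$ and the subadditivity of $a\mapsto\log(1+a)$ to get
$$E_j\ge\varepsilon\log\Big(1+\frac{bZ}{2\varepsilon}\Big)\ge\frac{b_*}4.$$

So there are at most $1+4D/b_*$ runs, which proves the evaluation bound. By Lemma 6, run $j$ takes at most
$$38400(5\Lambda)^2D_j\varepsilon^{-5/3}+\log_2(40\Lambda\varepsilon^{-2/3})$$
iterations. We sum over $j$, using $\sum_jD_j\le D$ and $\varepsilon^{-3/2}\log(1/\varepsilon)=O(\varepsilon^{-5/3})$. □

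**Remark 2.** Carmon, Duchi, Hinder and Sidford [3] consider functions with a Lipschitz continuous Hessian, a bounded initial gap and unrestricted dimension. They prove that any algorithm needs order $\varepsilon^{-3/2}$ evaluations in the worst case to reach $\|\nabla f\|\le\varepsilon$, even if all derivatives are available. Their hard functions also have bounded Hessians, so they satisfy Assumptions 1–3 with $m=0$. Hence the exponent $3/2$ in Theorem 3 is optimal. The exponent in Theorem 2 is optimal among methods with a bounded number of evaluations per iteration, and Algorithm 1 is such a method by Lemma 2.

We next state the results for a fixed problem, under qualitative hypotheses. The constants may now depend on the problem and on $x^0$.

**Corollary 1.** *Let the Hessians be locally Lipschitz continuous, let the feasible set be compact, and let $x^0$ be strictly feasible. Run Algorithm 1 with $\mu=\varepsilon$.*

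(i) *It stops after $O(\varepsilon^{-5/3})$ linear systems.*

(ii) *If the Mangasarian–Fromovitz condition holds at all feasible points, the returned pair satisfies $\|\nabla_xL(x,\lambda)\|=O(\varepsilon)$.*

(iii) *If the active gradients are linearly independent at all feasible points, it stops after $O(\varepsilon^{-3/2})$ linear systems.*

*Proof.* By compactness, $\Lambda$ and $D$ can be bounded independently of $\mu\in(0,1]$. This gives (i).

For (ii), it suffices to bound the returned multipliers. If they were unbounded, a limit of $(x,\lambda/\|\lambda\|_1)$ would give a feasible point and a vector $w\ge0$, $w\ne0$, with $Aw=0$ and $Sw=0$. The Mangasarian–Fromovitz condition excludes this.

In (iii), the continuous function $\|A\eta\|^2+\|S\eta\|^2$ is positive for feasible $x$ and $\|\eta\|=1$. It therefore has a positive minimum, and Assumption 3 follows. □

**Corollary 2.** *Let the Hessians be locally Lipschitz continuous, let $h=\max_ig_i$ have compact sublevel sets, and let $x^0$ be arbitrary. For small $\varepsilon$, at most two runs of Algorithm 1, with $O(\varepsilon^{-5/3})$ linear systems in total, produce one of the following:*

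(a) *an $(\varepsilon,\varepsilon)$-stationary pair for (1.1) with the constraints relaxed to $g_i\le9\varepsilon$;*

(b) *a point $x$ with $h(x)\ge8\varepsilon$ and weights $w_i\ge0$ of sum one such that $\|\sum_iw_i\nabla g_i(x)\|=O(\varepsilon)$ and $w_i(h(x)-g_i(x))=O(\varepsilon)$ for all $i$.*

*If the gradients of the active or violated constraints are linearly independent at every point, $O(\varepsilon^{-3/2})$ systems suffice.*

*Proof.* Let $t^0=\max\{h(x^0),0\}+1$. Apply Corollary 1, starting from $(x^0,t^0)$, to
$$\min t\quad\text{subject to}\quad g_i(x)\le t\ \ (i\in I),\qquad0\le t\le t^0+1.$$
The barrier function does not increase, so the result has $t\le t^0+O(\varepsilon)$. The multiplier of the upper bound on $t$ is therefore $O(\varepsilon)$. The $t$-component of the stationarity condition then shows that the other multipliers sum to $1+O(\varepsilon)$.

If $h(x)\ge8\varepsilon$, then $t>8\varepsilon$ and the multiplier of $t\ge0$ is at most $1/4$. Normalizing the multipliers of the constraints $g_i\le t$ gives (b).

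Otherwise all relaxed constraints have slack greater than $\varepsilon$ at $x$. We run Algorithm 1 on the relaxed problem from $x$. Its feasible set lies in the compact set $\{h\le9\}$, so $\Lambda=O(1)$ and $D=O(1+\varepsilon\log(1/\varepsilon))=O(1)$. Theorem 1 gives (a).

Under the independence hypothesis, Corollary 1(iii) applies to the first run. Its compactness argument also gives Assumption 3 for the constraints $g_i-c\le0$, uniformly in $c\in[0,9]$. So Theorem 2 applies to the second run. □

## 4. An example on the Maratos effect

The proof of Theorem 1 does not use the correction $e$. We now show that its middle term is the true cost of descending along straight segments.

Fix a smooth, compactly supported function $\zeta$ with $\zeta(t)=t$ on $[-1,1]$. On $R^2$, with one constraint, let
$$g(x)=\cos x_1-x_2,\qquad f(x)=x_2-\cos x_1-\zeta(3\varepsilon x_1),\qquad x^0=(0,1+\mu).$$
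Since $\|\nabla^2g\|\le1\le\|\nabla g\|$, Assumptions 1 and 3 hold with an absolute constant $\Lambda$. Assumption 2 holds with $D\le\max|\zeta|$.

**Proposition 1.** *Let $0<\varepsilon\le2^{-21}$ and $2^{21}\varepsilon^2\le\mu\le1$. Consider a polygonal path from $x^0$ to the primal point of an $(\varepsilon,\mu)$-stationary pair. If $\psi$ is nonincreasing along the whole path, then the path has at least $\varepsilon^{-4/3}\mu^{-1/3}/640$ segments.*

*Proof.* Put $T=1/(3\varepsilon)$. In the strip $|x_1|\le T$,
$$\nabla_xL(x,\lambda)=(1-\lambda)(\sin x_1,1)^T-(3\varepsilon,0)^T.$$
A stationary pair there would satisfy $|1-\lambda|\le\sqrt{1+\lambda}$. Then $\lambda\le3$ and $\|\nabla_xL\|\le2\varepsilon$, which contradicts $3\varepsilon\le\|\nabla_xL\|_1\le\sqrt2\|\nabla_xL\|$. So the path leaves the strip, and we cut it at the first point with $|x_1|=T$.

With $s=x_2-\cos x_1$, we have in the strip
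$$\psi(x)-\psi(x^0)=E(s)-3\varepsilon x_1,\qquad E(s)=s-\mu-\mu\log(s/\mu)\ge0.$$
Hence the cut path ends at $x_1=T$, and $\psi$ falls by at most $1$ along it.

Let $\ell=64(\varepsilon\mu)^{1/3}\le1/2$. At least $T/4$ of the intervals $[j\pi-1,j\pi+1]$ lie in $[0,T]$, and $|\cos x_1|\ge1/2$ on them. Each contains at least $3/(2\ell)$ disjoint open intervals of length $\ell$, which we call cells. So there are at least $1/(8\varepsilon\ell)$ cells.

Suppose that a cell contains the first coordinate of no vertex. Then a single segment crosses it. Along the crossing, $x_2$ is affine in $x_1$, so $d^2s/dx_1^2=\cos x_1$. A second difference shows that $s$ ranges over an interval of length at least $\ell^2/16$. This range contains an interval of length $a=\ell^2/32$ on one side of $\mu$, and $a\le\mu$ by hypothesis.

The function $E$ is convex with its minimum at $\mu$, and $t-\log(1+t)\ge t^2/4$ for $-1<t\le1$. So $E$ varies along the crossing by at least
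$$\frac{a^2}{4\mu}=\frac{\ell^4}{4096\mu}=64\varepsilon\ell.$$
The term $3\varepsilon x_1$ varies by $3\varepsilon\ell$. Since $\psi$ is monotone, it falls by at least $61\varepsilon\ell$ along the crossing.

Crossings of different cells are disjoint parts of the path. Hence at most $1/(61\varepsilon\ell)$ cells are of this kind. Each remaining cell accounts for a vertex, and their number is at least
$$\Big(\frac18-\frac1{61}\Big)\frac1{\varepsilon\ell}\ge\frac1{10\varepsilon\ell}=\frac{\varepsilon^{-4/3}\mu^{-1/3}}{640}.\qquad□$$

Proposition 1 requires monotonicity along each segment, so it does not cover methods that only compare values at the endpoints. For $\mu=\varepsilon$, monotone straight-line descent needs order $\varepsilon^{-5/3}$ steps on this problem, whereas Algorithm 1, with its third linear system, needs $O(\varepsilon^{-3/2})$ by Theorem 2.
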